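# Fully Distributed Nash Equilibrium Seeking in Strongly Monotone Games with Unsynchronized Clocks and Unbounded In-Order Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed Nash equilibrium (NE) seeking in unconstrained games with $\mathcal C^2$ costs and a strongly monotone, Lipschitz pseudo-gradient. The players communicate over a strongly connected digraph, run at unrelated speeds, and face delays and outages with no upper bound. Each player applies consensus-based gradient play to the last message received on each link, and sets its gain from the length of its own trajectory. Only estimates are transmitted, and no constant of the game or of the network is used.

We prove that all estimates converge to the exact NE at a horizon $T\le\infty$, provided that every local clock diverges at $T$, every link delivers values produced arbitrarily close to $T$, and messages are used in the order sent. The gains, the total control effort, and the sum of the errors over all asynchronous rounds are bounded independently of $T$, the clocks, and the delays. With static gains above an explicit delay-independent threshold, the order assumption can be removed and the error decays geometrically in the number of rounds. Neither result needs diagonal dominance.

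**Index Terms:** Noncooperative game, NE seeking, fully distributed algorithm, total asynchrony, prescribed-time convergence, switching topologies.

## I. Introduction

In distributed NE seeking, each player knows only its own cost and estimates the other actions from its neighbors' messages. Feng and Hu [1] asked for an algorithm that meets a chosen deadline, needs no global information for its tuning, and works on a network that may be disconnected at every instant. Their design combines the dynamics of Gadjov and Pavel [2] with adaptive gains and a time transformation shared by all players.

*Related literature:* Adaptive gains also remove global tuning in [3], [4]. Jointly connected networks are treated in [5], and a recent prescribed-time design [6] handles shared constraints on a fixed undirected graph with sufficiently large gains. These designs use a common time scale and current neighbor states.

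The classical model without such timing assumptions is total asynchrony [7]. For linear iterations updated componentwise, convergence in this model requires a dominance condition [8]. Asynchronous best-response and gradient methods for games assume conditions of the same kind [9], [10], and [9] reaches general monotone games through an additional proximal outer loop. Other results use random activation with bounded delays [11], or vanishing steps with a restriction on the growth of the delays [12].

The closest result known to us is due to Wu, Liu, Magnússon and Johansson [13]. They prove totally asynchronous convergence of decentralized gradient descent on undirected graphs, with delay-free or backtracking steps. Every local cost must be strongly convex in the whole vector, so that every local update contracts, and the limit is an approximate optimum. Jeong, Lee and Shim [14] study the averaged behavior of heterogeneous agents under constant delays. One can also simulate a synchronous method with a synchronizer [15], at the price of tracking rounds and waiting.

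*Research gap:* A player's gradient acts on only one block of its estimate. Its local update need not contract, and stability comes only from the sum of all players' contributions. Unrelated clocks and unbounded delays appear to destroy this balance. Adaptation adds a second difficulty, because the players must find compatible gains without knowing how far the others have progressed.

Even the switching case is not settled by [1]. The proof of [1, Theorem 4] divides by the smallest algebraic connectivity of the switching graphs, which is zero if one of them is disconnected. Example 1 below shows that large gains can then cause divergence.

The contributions are as follows.

- We give a fully distributed algorithm that reaches the NE of every smooth, strongly monotone, Lipschitz game under total asynchrony with in-order delivery (Theorem 2). Its gains, path length and summed error are bounded uniformly over all such schedules. To our knowledge, this is the first such result that needs neither tuning nor a synchronization layer.
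- We show that the dynamics of [2], with held messages and a large enough static gain, converge under total asynchrony even if messages are reordered (Theorem 1). The threshold has the optimal order in the Lipschitz and monotonicity constants.
- We show that, under in-order delivery, the players' path lengths agree to leading order although they are never transmitted (Lemma 3). This is what coordinates the gains.

Several tools are borrowed. Poisson-equation correctors come from stochastic approximation [16], coupled quadratic forms from Markov jump systems [17], and the round-by-round argument from [7]. Counting mass in transit is used in robust consensus [18]. The square-root accumulator resembles AdaGrad [19].

Sections II and III give the preliminaries and the problem. Section IV contains the designs and proofs, Section V two examples, and Section VI the conclusion.

## II. Preliminaries

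### A. Notation

The norm $\|\cdot\|$ is Euclidean, and $\|z\|_K^2=z^\top Kz$. The players are $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. We write $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$, and $E_i$ is the orthogonal projector onto the $i$th block.

### B. Graph Theory

Let $\mathcal G$ be a digraph on $\mathcal V$ without self-loops. Player $i$ receives from the set $\mathcal N_i$, and a pair $(i,j)$ with $j\in\mathcal N_i$ is a *link*. Player $i$ chooses any weights $w_{ij}>0$, $j\in\mathcal N_i$, with sum one. The other entries of $W=[w_{ij}]$ are zero.

**Assumption 1.** The graph $\mathcal G$ is strongly connected.

Let $\pi$ be the positive probability vector with $\pi^\top W=\pi^\top$. The matrix $I-W+1_N\pi^\top$ is invertible, since a vector in its kernel satisfies $\pi^\top z=0$ and $Wz=z$. Let $Z$ be its inverse, and define
$$
\zeta=\max_{i,l}\frac{|Z_{il}|}{\pi_l},\qquad \tilde w_{ji}=\frac{\pi_iw_{ij}}{\pi_j},\qquad H_i=\sum_l\frac{Z_{il}}{\pi_l}E_l,\qquad \tilde H_j=\sum_l\frac{Z_{lj}}{\pi_j}E_l .
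$$
Then $\sum_i\tilde w_{ji}=1$ and $\|H_i\|,\|\tilde H_j\|\le\zeta$. These quantities are used only in the analysis.

**Lemma 1.** Under Assumption 1, $\zeta\ge1$, $1/\pi_i\le3\zeta$, and
$$
H_i-\sum_jw_{ij}H_j=\frac{E_i}{\pi_i}-I,\qquad \tilde H_j-\sum_i\tilde w_{ji}\tilde H_i=\frac{E_j}{\pi_j}-I. \tag{1}
$$
Moreover, for any vectors $z_1,\dots,z_N$ and $\bar z=\sum_i\pi_iz_i$,
$$
\max_i\|z_i-\bar z\|\le\zeta\max_i\Big\|z_i-\sum_jw_{ij}z_j\Big\|. \tag{2}
$$

*Proof.* We have $Z1_N=1_N$ and $\pi^\top Z=\pi^\top$. Hence $\zeta\ge1$ and
$$(I-W)Z=Z(I-W)=I-1_N\pi^\top .$$
Read entrywise, these identities give (1). Taking norms in (1) gives $1/\pi_i\le1+2\zeta\le3\zeta$. Finally, (2) follows from $Z(I-W)=I-1_N\pi^\top$ and $\sum_l|Z_{il}|\le\zeta$. ∎

## III. Problem Formulation

### A. Noncooperative Game over Networks

Player $i$ minimizes $J_i(x_i,x_{-i})$ over $x_i\in\mathbb R^{n_i}$. An NE is a profile at which no player can lower its cost alone. The pseudo-gradient is $F=\mathrm{col}(\nabla_1J_1,\dots,\nabla_NJ_N)$, and $\nabla F$ is its Jacobian.

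**Assumption 2.** Each $J_i$ is $\mathcal C^2$ on $\mathbb R^n$. The map $F$ is $\iota$-Lipschitz, and $(x-y)^\top(F(x)-F(y))\ge\varepsilon\|x-y\|^2$ for all $x,y$, where $\varepsilon>0$.

The game then has a unique NE $x^*$, which is the unique zero of $F$.

Fix a horizon $T\in(0,\infty]$. Player $i$ keeps an estimate $\mathbf x^i(t)\in\mathbb R^n$ of the whole profile, whose $i$th block is its action. A *schedule* consists of:

- locally integrable clock rates $\mu_i:[0,T)\to[0,\infty)$;
- for each link, a Borel function $\tau_{ij}:[0,T)\to[-1,T)$ with $\tau_{ij}(t)\le t$.

At time $t$, player $i$ holds the vector $\mathbf x^j(\tau_{ij}(t))$. It does not know $\tau_{ij}(t)$.

The initial data are arbitrary absolutely continuous paths $\mathbf x^i:[-1,0]\to\mathbb R^n$. This allows arbitrary initial buffer contents. Their size is
$$
R_0=\max_i\Big(\|\mathbf x^i(-1)-x^*\|+\int_{-1}^0\|\dot{\mathbf x}^i\|\,dt\Big).
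$$

**Assumption 3 (total asynchrony).** For every player, $\int_0^T\mu_i\,dt=\infty$. For every link, $\tau_{ij}(t)\to T$ as $t\to T$.

**Assumption 4 (in-order delivery).** Every $\tau_{ij}$ is nondecreasing.

**Remark 1.** These assumptions allow sampling, lost messages, arbitrarily long outages, sleeping players, and unbounded ratios between clock rates. For finite $T$, the choice $\mu_i=c+1/(T-t)$ is the clock of [1]. In that case the deadline is common to all players, and every link must deliver values produced arbitrarily close to it. In particular, a fixed positive latency is allowed only when $T=\infty$.

Progress is measured in *rounds*. Put $t_0=0$ and
$$
t_{k+1}=\inf\Big\{t\ge t_k:\ \int_{t_k}^t\mu_i\ge1\ \text{for all }i,\quad \tau_{ij}(s)\ge t_k\ \text{for all links and all }s>t\Big\}.
$$
Under Assumption 3, $t_k<t_{k+1}<T$, $t_k\to T$, and
$$
\int_{t_k}^{t_{k+1}}\mu_i\ge1,\qquad \tau_{ij}(t)\ge t_k\quad\text{for }t>t_{k+1}. \tag{3}
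$$
The players do not know the rounds. The error in round $k$ is
$$e_k=\max_i\max_{t\in[t_k,t_{k+1}]}\|\mathbf x^i(t)-x^*\|.$$

### B. Main Objective

**Problem 1.** Find an algorithm in which player $i$ uses only $\nabla_iJ_i$, its own state, and the estimates that it holds, such that $\mathbf x^i(t)\to x^*$ as $t\to T$. Its parameters must not depend on $\varepsilon$, $\iota$, the global graph, or the schedule.

## IV. Distributed NE Seeking under Total Asynchrony

### A. Distributed NE Seeking Design with Static Gains

Consider
$$
\dot{\mathbf x}^i=\mu_i\mathbf u^i,\qquad \mathbf u^i(t)=\sum_jw_{ij}\big(\mathbf x^j(\tau_{ij}(t))-\mathbf x^i(t)\big)-\frac{E_iF(\mathbf x^i(t))}{\kappa_i(t)}. \tag{4}
$$
The term $E_iF$ involves only $\nabla_iJ_i$. With constant gains and no delays, a suitable choice of $w_{ij}$, $\kappa_i$ and $\mu_i$ gives the static designs of [1], [2].

The gains will be positive constants or will follow (12) below. In both cases, the right-hand side is a causal functional of the state. On compact subintervals of $[0,T)$ it is locally Lipschitz in the supremum norm and has linear growth, with the integrable factor $\sum_i\mu_i$. Picard iteration and Gronwall's inequality therefore give a unique locally absolutely continuous solution on $[0,T)$.

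Set
$$
b=\zeta\iota,\qquad \kappa^*=\frac{132\,b^2}{\varepsilon},
$$
and note that $b\ge\iota\ge\varepsilon$. In the lemmas and proofs we translate coordinates so that $x^*=0$.

The next lemma serves both designs. It applies when there are constants $c_i>0$ and a positive, nondecreasing, locally absolutely continuous function $\lambda$ such that, for all $i$,
$$
c_i\lambda(t)\ge\kappa^*,\qquad |\rho_i(t)-1|\le\frac{\varepsilon}{24b},\qquad\text{where }\rho_i=\frac{c_i\lambda}{\kappa_i}. \tag{5}
$$
Put $K=\sum_ic_iE_i/\pi_i$ and $\chi=\|K\|\|K^{-1}\|$. Condition (5) implies
$$
\lambda K\succeq\kappa^*I,\qquad 1/\kappa_i\le2/\kappa^*. \tag{6}
$$

**Lemma 2.** Let Assumptions 1–3 hold, and let (5) hold on $[t_{k_0},T)$. Put $R=\max_i\max_{s\le t_{k_0}}\|\mathbf x^i(s)\|$. Then, for every integer $p\ge0$ and all $t\ge t_{k_0+2p}$,
$$
\|\mathbf x^i(t)\|^2\le2\chi R^2\exp\Big(-\frac{\varepsilon}{8\|K\|}\sum_{q=1}^p\frac1{\lambda(t_{k_0+2q+1})}\Big). \tag{7}
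$$

*Proof.* Write $\theta=t_{k_0}$. We give each player its own Lyapunov function:
$$
V_i(t,x)=\frac12\|x\|_K^2+\frac{h_i(x)}{\lambda(t)},\qquad h_i(x)=x^\top H_iF(x)+b\|x\|^2 .
$$
We have $0\le h_i(x)\le2b\|x\|^2$ and $\|\nabla h_i(x)\|\le4b\|x\|$. Thus $V_i$ is nonincreasing in $t$. By (6), for $t\ge\theta$,
$$
\tfrac12\|x\|_K^2\le V_i(t,x)\le\|K\|\|x\|^2. \tag{8}
$$
Let $g_i(x)=x^\top E_iF(x)/\pi_i$. Lemma 1 gives $|g_i(x)|\le3b\|x\|^2$ and
$$
h_i(x)-\sum_jw_{ij}h_j(x)=g_i(x)-x^\top F(x). \tag{9}
$$

*Step 1: a local inequality.* Fix $i$ and $t\ge\theta$. Write
$$x=\mathbf x^i(t),\qquad y_j=\mathbf x^j(\tau_{ij}(t)),\qquad d_j=y_j-x,\qquad \delta^2=\sum_jw_{ij}\|d_j\|^2 .$$
By (4),
$$
\lambda x^\top K\mathbf u^i=\frac\lambda2\sum_jw_{ij}\big(\|y_j\|_K^2-\|x\|_K^2-\|d_j\|_K^2\big)-\rho_ig_i(x).
$$
Define $Q=\lambda\big[\nabla_xV_i(t,x)^\top\mathbf u^i+V_i(t,x)-\sum_jw_{ij}V_j(t,y_j)\big]$. Using (9),
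$$
\begin{aligned}
Q={}&-x^\top F(x)+(1-\rho_i)g_i(x)-\frac\lambda2\sum_jw_{ij}\|d_j\|_K^2\\
&+\nabla h_i(x)^\top\mathbf u^i-\sum_jw_{ij}\big(h_j(y_j)-h_j(x)\big).
\end{aligned}
$$
The corrector has replaced player $i$'s own contribution by the full term $x^\top F(x)$.

The gradient bound gives $|h_j(y_j)-h_j(x)|\le4b\|x\|\|d_j\|+2b\|d_j\|^2$. By (6), $\|\mathbf u^i\|\le\delta+2b\|x\|/\kappa^*$. Therefore
$$
Q\le\Big(-\varepsilon+\frac\varepsilon8+\frac{8b^2}{\kappa^*}\Big)\|x\|^2+8b\|x\|\delta+\Big(2b-\frac{\kappa^*}2\Big)\delta^2 .
$$
Now use
$$8b\|x\|\delta\le\frac\varepsilon4\|x\|^2+\frac{64b^2}{\varepsilon}\delta^2,\qquad 2b\le\frac{2b^2}{\varepsilon},\qquad \frac{8b^2}{\kappa^*}\le\frac\varepsilon8 .$$
This gives $Q\le-\frac\varepsilon2\|x\|^2$.

Let $v_i(s)=V_i(\max\{s,\theta\},\mathbf x^i(s))$ and $\eta(t)=\varepsilon/(2\|K\|\lambda(t))\le1$. Since $V_j$ is nonincreasing in time, (8) and the bound on $Q$ give
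$$
\dot v_i(t)\le\mu_i(t)\Big[\sum_jw_{ij}v_j(\tau_{ij}(t))-(1+\eta(t))v_i(t)\Big]\quad\text{for a.e. }t>\theta. \tag{10}
$$

*Step 2: a maximum principle.* Suppose that $s_1\ge\theta$, that all $v_j\le A$ on $[s_0,s_1]$, and that all $\tau_{ij}(t)\ge s_0$ for $t>s_1$. We claim that all $v_j\le A$ on $[s_0,T)$.

Fix $t>s_1$, and let $B$ be the maximum of all $v_j$ on $[s_0,t]$. On $[s_1,t]$, (10) gives $\dot v_i\le\mu_i(B-v_i)$. If $B>A$, it follows that
$$v_i\le B-(B-A)\exp\Big(-\int_{s_1}^t\mu_i\Big)<B$$
on that interval, for every $i$. This contradicts the definition of $B$ and proves the claim.

*Step 3: contraction.* Let $A_k=\max_i\sup_{t\ge t_k}v_i(t)$. Step 2 with $[s_0,s_1]=[-1,\theta]$ gives $A_{k_0}\le\|K\|R^2$.

Fix $k\ge k_0$ and put $\bar\eta=\eta(t_{k+3})$. By (3) and (10), $\dot v_i\le\mu_i\big(A_k-(1+\bar\eta)v_i\big)$ on $(t_{k+1},t_{k+3}]$. Each clock advances by at least one during $[t_{k+1},t_{k+2}]$. Hence, on $[t_{k+2},t_{k+3}]$,
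$$
v_i\le\Big(1-\frac{\bar\eta(1-e^{-1})}{1+\bar\eta}\Big)A_k\le\Big(1-\frac{\bar\eta}4\Big)A_k .
$$
Step 2 extends this bound to $[t_{k+2},T)$, so $A_{k+2}\le(1-\bar\eta/4)A_k$. Iterating and using (8) proves (7). ∎

**Theorem 1.** Let Assumptions 1–3 hold, and let the gains in (4) be any constants $\kappa_i\ge\kappa^*$. Put $\bar\kappa=\max_i\kappa_i/\pi_i$ and $\underline\kappa=\min_i\kappa_i/\pi_i$. Then
$$
e_k^2\le\frac{2\bar\kappa}{\underline\kappa}\,R_0^2\exp\Big(-\frac{\varepsilon\lfloor k/2\rfloor}{8\bar\kappa}\Big). \tag{11}
$$
In particular, $\mathbf x^i(t)\to x^*$ as $t\to T$ for every $i$.

*Proof.* Apply Lemma 2 with $c_i=\kappa_i$, $\lambda=1$ and $k_0=0$. ∎

**Remark 2.** Theorem 1 does not conflict with [8], where every scalar component may have its own delay. Here a message is a whole estimate, and all its components have the same age.

### B. Fully Distributed NE Seeking Design

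The threshold $\kappa^*$ is global information. To remove it, each player chooses any $\kappa_i(0)>0$ and $\gamma_i>0$ and runs (4) with
$$
\kappa_i(t)=\Big(\kappa_i(0)^2+\gamma_i\int_0^t\|\dot{\mathbf x}^i(s)\|\,ds\Big)^{1/2}. \tag{12}
$$

**Remark 3.** The law (12) responds to distance traveled, so waiting alone does not raise the gain. Player $i$ stores its estimate, one vector per incoming link, and one scalar. It transmits neither its gain nor a time stamp.

**Theorem 2.** Let Assumptions 1–4 hold, and consider (4), (12) with any initial data. There is a number $C$, depending only on $F$, $W$, $R_0$ and the parameters $\kappa_i(0),\gamma_i$, and not on $T$ or the schedule, such that:

1. $\sum_{k\ge0}e_k\le C$. In particular, $\mathbf x^i(t)\to x^*$ as $t\to T$ for every $i$.
2. $\int_0^T\|\dot{\mathbf x}^i\|\,dt\le C$, and $\kappa_i(t)$ converges to a limit $\kappa_i^\infty\le C$.

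If, in addition, $\kappa_i^\infty\ge\kappa^*$ for all $i$, then $e_k$ decays geometrically, with a prefactor that may depend on the schedule.

In the rest of this subsection, a *constant* is a positive number with the dependence stated in the theorem. The letter $C$ denotes constants that may change from line to line. Put
$$
\ell_i(t)=\int_{-1}^t\|\dot{\mathbf x}^i\|\,ds,\qquad \ell=\max_i\ell_i,\qquad \lambda=\sqrt{1+\ell},\qquad c_i=\sqrt{\gamma_i}. \tag{13}
$$

The proof has three parts. Lemma 3 shows that large gains automatically satisfy (5) and grow at most linearly in the number of rounds. Lemma 2 then brings the estimates close to the NE. There, Lemma 4 bounds the remaining path length.

We need to differentiate $\mathbf u^i$, although the held values may jump. By Assumption 4, the points $(t,(\tau_{ij}(t)))$ are totally ordered componentwise. Take their closure and fill the gaps with segments. The result is a nondecreasing curve, which is Lipschitz when parametrized by the sum of its coordinates. It leaves the original set only above countably many values of $t$.

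Regard $t$ and $\tau_{ij}$ as functions on this curve, put $\mathbf y^{ij}=\mathbf x^j(\tau_{ij})$, and define $\mathbf u^i$ on the curve by (4). A prime denotes differentiation along the curve. An absolutely continuous function composed with a monotone Lipschitz function is absolutely continuous. It obeys the chain rule almost everywhere, with the product read as zero where the inner derivative vanishes [20]. Also, $t'=0$ almost everywhere on the added part of the curve. With $\nu_i=\mu_i(t)t'$, we obtain $(\mathbf x^i)'=\nu_i\mathbf u^i$, $\ell_i'=\nu_i\|\mathbf u^i\|$, and
$$
(\mathbf u^i)'=\sum_jw_{ij}(\mathbf y^{ij})'-\nu_i\mathbf u^i-\frac{\nu_i}{\kappa_i}E_i\nabla F(\mathbf x^i)\mathbf u^i+\frac{\kappa_i'}{\kappa_i^2}E_iF(\mathbf x^i). \tag{14}
$$
On the set where $\mathbf u^i=0$, the norms of $\mathbf u^i$ used below have zero derivative almost everywhere, and the terms containing $\nu_i$ are read as zero.

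Define the *backlog*
$$
m(t)=\sum_i\pi_i\|\mathbf u^i(t)\|+\sum_{i,j}\pi_iw_{ij}\big(\ell_j(t)-\ell_j(\tau_{ij}(t))\big).
$$
Its first sum measures motion that has not yet been carried out. Its second measures motion that has not yet been delivered. All its terms are nonnegative.

**Lemma 3.** Under the hypotheses of Theorem 2, for all $t\in[0,T)$, all $i$ and all $k$,
$$
m(t)\le C\lambda(t),\qquad \ell(t)-\ell_i(t)\le C\lambda(t), \tag{15}
$$
$$
|\kappa_i(t)-c_i\lambda(t)|\le C,\qquad \lambda(t_{k+1})-\lambda(t_k)\le C. \tag{16}
$$

*Proof.* Equation (14) gives
$$
\|\mathbf u^i\|'\le\sum_jw_{ij}\big(\ell_j(\tau_{ij})\big)'-\ell_i'+\frac{\iota\ell_i'}{\kappa_i}+\frac{\iota\|\mathbf x^i\|\kappa_i'}{\kappa_i^2}.
$$
By (12), $\ell_i'=2\kappa_i\kappa_i'/\gamma_i$ and $\|\mathbf x^i\|\le R_0+\kappa_i^2/\gamma_i$. The last two terms therefore sum to at most $C\kappa_i'$. Integrate, and use $\|\mathbf u^i(0)\|+\ell_i(0)\le C$, $\kappa_i\le C\lambda$ and $\lambda\ge1$. This yields
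$$
\|\mathbf u^i(t)\|+\ell_i(t)-\sum_jw_{ij}\ell_j(\tau_{ij}(t))\le C\lambda(t). \tag{17}
$$
Multiply by $\pi_i$ and sum. Since $\pi^\top W=\pi^\top$, the left side becomes $m(t)$. This is the first bound in (15).

By (17), each number $\ell_i(t)-\sum_jw_{ij}\ell_j(t)$ is at most $C\lambda(t)$. Their $\pi$-average is zero, so their absolute values are also at most $C\lambda(t)$. Now (2) gives the second bound in (15). Consequently,
$$
|\kappa_i^2-c_i^2\lambda^2|=\big|\kappa_i(0)^2-\gamma_i\big(1+\ell_i(0)+\ell-\ell_i\big)\big|\le C\lambda .
$$
Dividing by $\kappa_i+c_i\lambda$ gives the first bound in (16).

By the minimality of $t_{k+1}$ and Assumption 4, one of the following holds.

- Some player $j$ has $\int_{t_k}^{t_{k+1}}\mu_j=1$. Its path length in this round is then at most the supremum of $\|\mathbf u^j\|$ over the round.
- Some link $(i,j)$ has $\tau_{ij}(s)<t_k$ for all $s<t_{k+1}$. Then $\ell_j(s)-\ell_j(t_k)\le m(s)/(\pi_iw_{ij})$ for these $s$.

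In either case, the bound on $m$ gives a player $j$ with $\ell_j(t_{k+1})-\ell_j(t_k)\le C\lambda(t_{k+1})$. The second bound in (15) then gives
$$
\lambda(t_{k+1})^2-\lambda(t_k)^2=\ell(t_{k+1})-\ell(t_k)\le C\lambda(t_{k+1}).
$$
This proves the second bound in (16). ∎

Let $M=\nabla F(0)$, so that $z^\top Mz\ge\varepsilon\|z\|^2$. Choose a constant $r>0$ such that
$$\|\nabla F(x)-M\|\le\frac{\varepsilon}{12\zeta}\quad\text{whenever }\|x\|\le r .$$

**Lemma 4.** Under the hypotheses of Theorem 2, let $\theta\in[0,T)$. Suppose that, on $[\theta,T)$, condition (5) holds with the choices (13) and $\|\mathbf x^i\|\le r$ for all $i$. Then $\lambda(t)\le C\lambda(\theta)$ for all $t<T$.

*Proof.* We measure the backlog in norms in which it is dissipated. Define
$$
S_i=2bI-\tilde H_iM-M^\top\tilde H_i,\qquad P_i(s)=K+\frac{S_i}{\lambda(\max\{s,\theta\})},\qquad |z|_{i,s}=\|z\|_{P_i(s)} .
$$
Since $0\preceq S_i\preceq4bI$, these norms are nonincreasing in $s$. By (6), $K\preceq P_i\preceq2K$. By (1),
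$$
\frac12z^\top\Big(\sum_i\tilde w_{ji}S_i-S_j\Big)z=z^\top\Big(\frac{E_j}{\pi_j}-I\Big)Mz. \tag{18}
$$
Consider
$$
U=\sum_i\pi_i|\mathbf u^i|_{i,t}+\sum_{i,j}\pi_iw_{ij}\int_{\tau_{ij}}^t|\dot{\mathbf x}^j(s)|_{i,s}\,ds .
$$
Then $U\ge0$, and $U(\theta)\le Cm(\theta)\le C\lambda(\theta)$.

Differentiate $U$ along the curve. By (14), deliveries on the link $(i,j)$ increase the first sum at rate at most $\pi_iw_{ij}|(\mathbf y^{ij})'|_{i,t}$. They decrease the second sum at rate $\pi_iw_{ij}|(\mathbf y^{ij})'|_{i,\tau_{ij}}$, which is at least as large. The change of the norms in the first sum contributes a nonpositive term. Collecting the remaining terms gives
$$
U'\le\sum_j\pi_j\nu_j\Theta_j+C\sum_j\frac{\kappa_j'}{\kappa_j^2}. \tag{19}
$$
Here, with $z=\mathbf u^j$ and all norms taken at time $t$,
$$
\Theta_j=\sum_i\tilde w_{ji}|z|_i-|z|_j-\frac{z^\top P_jE_j\nabla F(\mathbf x^j)z}{\kappa_j|z|_j}.
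$$
Apply the inequality $|z|_i-|z|_j\le(|z|_i^2-|z|_j^2)/(2|z|_j)$ and then (18):
$$
\begin{aligned}
\lambda|z|_j\Theta_j&\le-z^\top Mz+\frac{z^\top E_j\big(M-\rho_j\nabla F(\mathbf x^j)\big)z}{\pi_j}-\frac{z^\top S_jE_j\nabla F(\mathbf x^j)z}{\kappa_j}\\
&\le\Big(-\varepsilon+3\zeta\|M-\nabla F(\mathbf x^j)\|+3b|1-\rho_j|+\frac{8b^2}{\kappa^*}\Big)\|z\|^2\\
&\le-\frac\varepsilon2\|z\|^2 .
\end{aligned}
$$
Hence
$$\nu_j\Theta_j\le-\frac{\varepsilon\,\ell_j'}{2\lambda\sqrt{2\|K\|}} .$$
Moreover, $2\lambda\lambda'=\ell'\le3\zeta\sum_j\pi_j\ell_j'$. Thus (19) gives, for a constant $c>0$,
$$
U'\le-c\lambda'+C\sum_j\frac{\kappa_j'}{\kappa_j^2}.
$$
The integral of $\kappa_j'/\kappa_j^2$ is at most $1/\kappa_j(0)$. Integrating from $\theta$ gives $c(\lambda(t)-\lambda(\theta))\le U(\theta)+C\le C\lambda(\theta)$. ∎

*Proof of Theorem 2.*

*Step 1: bounded length.* By (16), there is a constant $\Lambda$ such that (5) holds whenever $\lambda(t)\ge\Lambda$. If $\lambda(t_k)<\Lambda$ for every $k$, then $\lambda\le\Lambda$ on $[0,T)$.

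Otherwise, let $k_0$ be the first index with $\lambda(t_{k_0})\ge\Lambda$. By (16) and $\lambda(0)\le\sqrt{1+R_0}$,
$$
\lambda(t_{k_0+q})\le C(1+q),\qquad q\ge0 .
$$
The number $R$ in Lemma 2 is at most $R_0+\ell(t_{k_0})\le C$. The sum in (7) is bounded below by a constant multiple of a harmonic sum. Hence there is an integer $p$, itself a constant, such that all $\|\mathbf x^i\|\le r$ from the time $\theta=t_{k_0+2p}$ on. Since $\lambda(\theta)\le C$, Lemma 4 gives $\lambda\le C$ on $[0,T)$. By (12) and (13), statement 2 follows.

*Step 2: length controls error.* Put
$$\Delta_k=\sum_i\big(\ell_i(t_{k+2})-\ell_i(t_k)\big),\qquad z_i=\mathbf x^i(t_k).$$
Step 1 gives $\sum_k\Delta_k\le C$.

Over $(t_{k+1},t_{k+2}]$, the integral of $\mu_i$ is at least one and that of $\mu_i\|\mathbf u^i\|$ is at most $\Delta_k$. So this interval contains a time $s_i$ with $\|\mathbf u^i(s_i)\|\le\Delta_k$. By (3), every estimate appearing in $\mathbf u^i(s_i)$ is within $\Delta_k$ of the corresponding $z_j$. Therefore
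$$
\Big\|\sum_jw_{ij}z_j-z_i-\frac{E_iF(z_i)}{\kappa_i(s_i)}\Big\|\le C\Delta_k. \tag{20}
$$
Average the vectors in (20) with the weights $\pi_i$. The consensus terms cancel, and the remaining terms lie in mutually orthogonal blocks. Since the gains are bounded, $\|E_iF(z_i)\|\le C\Delta_k$ for each $i$.

Now (20) and (2) give $\|z_i-\bar z\|\le C\Delta_k$. Thus $\|F(\bar z)\|\le C\Delta_k$, and strong monotonicity gives $\|\bar z\|\le C\Delta_k$. It follows that $e_k\le C\Delta_k$. Summing over $k$ proves statement 1.

*Step 3: geometric decay.* Suppose that all $\kappa_i^\infty\ge\kappa^*$. Then (5) holds from some round on with $c_i=\kappa_i^\infty$ and $\lambda=1$, and Lemma 2 applies. ∎

### C. Fully Distributed NE Seeking Design on Switching Topologies

Let $\mathcal G^{\sigma(t)}$ be a piecewise constant family of subgraphs of $\mathcal G$. A player reads its neighbor's estimate while their link is present, and keeps the last value while it is absent.

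**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\int_0^T\mu_i\,dt=\infty$ for every $i$. Suppose that every link of $\mathcal G$ is present at times arbitrarily close to $T$. Then the conclusions of Theorem 2 hold, with $C$ independent of the switching signal.

*Proof.* Let $\tau_{ij}(t)$ be the supremum of the times in $[0,t]$ at which the link is present. Before its first appearance, let $\tau_{ij}$ be a constant in $[-1,0]$. This schedule satisfies Assumptions 3 and 4. ∎

**Remark 4.** No individual graph needs to be connected, and no bound on the outages is required. Two restrictions remain.

First, for finite $T$, a network that is always disconnected must switch infinitely often before $T$ for the corollary to apply.

Second, a link that disappears forever is not covered. This restriction can be removed at the price of tags. Each player numbers its transmissions, and all players forward the newest copy that they hold of each estimate. Suppose that, after every time $t<T$, a time-respecting path leads from each player to every other. The forwarding then defines a schedule on the complete graph that satisfies Assumptions 3 and 4. For $T=\infty$, this includes every jointly connected network.

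## V. Examples

Both examples use the two-player game
$$
J_1=\tfrac12x_1^2+\omega x_1x_2,\qquad J_2=\tfrac12x_2^2-\omega x_1x_2 ,
$$
for which $x^*=0$, $\varepsilon=1$ and $\iota^2=1+\omega^2$. Consider the dynamics of [1] with a unit clock on $[0,\infty)$:
$$
\dot{\mathbf x}^i=-E_iF(\mathbf x^i)+a(t)\kappa(t)(\mathbf x^j-\mathbf x^i),\qquad j\ne i .
$$
Here $a(t)\in\{0,1\}$, so an absent link is dropped from the update. With $\mathbf i=\sqrt{-1}$, $u=x^1_1+\mathbf ix^2_2$ and $v=x^2_1+\mathbf ix^1_2$, the system becomes
$$
\dot u=-u+\mathbf i\omega v+a\kappa(v-u),\qquad \dot v=a\kappa(u-v). \tag{21}
$$

**Example 1 (dropping absent links fails at all large gains).** Let $\omega=10$. Let $a=0$ on the intervals $[2k,2k+1)$ and $a=1$ otherwise. Let $\kappa\ge\kappa_0$ be any locally integrable gain. For $s=u+v$ and $d=u-v$,
$$
\dot s=\tfrac12(-1+\mathbf i\omega)s-\tfrac12(1+\mathbf i\omega)d,\qquad \dot d=\dot s-2a\kappa d .
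$$
The growth of $|s|^2+|d|^2$ over one period is bounded independently of $\kappa$. At time $h\le1$ after the link appears, $|d|$ is therefore at most $e^{-2\kappa_0h}+O(1/\kappa_0)$ times the norm of the state at its appearance.

As $\kappa_0\to\infty$, the period map thus converges, uniformly over all such gains, to $(s,d)\mapsto(\alpha s+\beta d,0)$. With $q=1-e^{-1}$, its coefficients are
$$
\alpha=\tfrac12e^{(-1+\mathbf i\omega)/2}\,(1+e^{-1}+\mathbf i\omega q),\qquad \beta=-\tfrac12e^{(-1+\mathbf i\omega)/2}\,q(1+\mathbf i\omega).
$$
We have $|\alpha|>1.9$ and $|\beta|\le|\alpha|$. For large $\kappa_0$, each period therefore preserves the cone $|d|\le|s|/4$ and multiplies $|s|$ by at least $1.3$ there. Every solution starting at a nonzero consensus point diverges.

This includes the nondecreasing adaptive gain of [1] started above $\kappa_0$. For the same game and switching signal, (4) and (12) converge by Corollary 1.

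**Example 2 (the order of the static threshold).** Let $a\equiv1$ and let $\kappa\ge1$ be constant. This is (4) with $\mu_i=\kappa_i=\kappa$ and no delays. The characteristic polynomial of (21) is
$$z^2+(2\kappa+1)z+\kappa(1-\mathbf i\omega).$$
For $\omega=(2\kappa+1)/\sqrt\kappa$ it has the root $\mathbf i\sqrt\kappa$, so convergence fails. In this game,
$$\iota^2/\varepsilon=4\kappa+5+1/\kappa\le10\kappa .$$
The order $\iota^2/\varepsilon$ of $\kappa^*$ therefore cannot be lowered, even for synchronous players.

## VI. Conclusion

For smooth, strongly monotone, Lipschitz games on strongly connected digraphs, consensus-based gradient play with held messages converges under total asynchrony once the gains exceed a delay-independent threshold. With in-order delivery, the players need not know that threshold. Gains set from their own path lengths give exact convergence, with bounds on gain, effort and summed error that hold for all such schedules.

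The effort bound concerns the integral of the input, not its peak. A geometric rate for the adaptive law is proved only when the limit gains reach the threshold. Adaptation under reordered messages and the extension to constrained games are left open.
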